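\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\alg{EMC$^2$}
\def\E{\mathbb{E}}\def\Pr{\mathbb{P}}\def\cL{{\cal L}}
\def\cS{{\cal S}}\def\cK{{\cal K}}\def\cE{{\cal E}}\def\cO{{\cal O}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\alg\ at Every Step Size:\\ An $H$-Theorem for Metropolis Negative Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg\ algorithm minimizes the global contrastive loss by keeping one persistent Metropolis chain for each of $m$ anchors. A chain is touched about once per epoch, so existing guarantees require a step size $\gamma$ small enough to keep the model almost frozen for a whole epoch. This paper shows that for convex scores no such requirement is needed. The reason is a new monotonicity law for the independence Metropolis sampler: the excess risk of an explicit ranking loss decays exponentially along the chain, for every target and without any curvature condition. It implies that \alg\ with batch size $B$ has error $\cO(1/(\gamma T)+\gamma+m/(BT))$ after $T$ iterations, up to a term that vanishes as $m$ grows, whatever the value of $\gamma m$. The conclusion is false for nearest-neighbor proposals. It is also false for nonconvex scores, where we determine the critical step size up to a constant factor. The same law shows that Metropolis descent--ascent solves entropy-regularized zero-sum games at every ratio of time scales, a property that Langevin descent--ascent is known to lack.
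\end{abstract}

\section{Introduction}
Contrastive learning scores each anchor against its positive example and against a large pool of negatives. The gradient of the loss is an expectation under a softmax distribution over this pool, and the distribution changes with every update. \citet{yau} proposed to track it by Markov chain Monte Carlo. Their algorithm \alg\ stores one negative per anchor, advances it by a few Metropolis steps when the anchor is drawn, and never waits for equilibrium.

Formally, there are $m$ positive pairs $(x_i,y_i)$. Anchor $x_i$ has $n$ negatives, which we identify with $[n]$, and $\nu$ is the uniform distribution on $[n]$. Given encoders $\phi,\psi$ with parameter $\theta\in\mathbb{R}^p$, an inverse temperature $\beta$ and an optional regularizer $\varpi$, define the \emph{scores}
\[
f_i(\theta,z)=\beta\,\phi(x_i;\theta)^\top\big(\psi(z;\theta)-\psi(y_i;\theta)\big)+\varpi(\theta).
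\]
Up to a constant, the global contrastive loss \citep{yuan} is
\begin{equation}\label{eq:loss}
\cL(\theta)=\frac1m\sum_{i=1}^m\log\E_{z\sim\nu}\,e^{f_i(\theta,z)} .
\end{equation}
All results below are stated for general scores $f_i$.

\begin{table}[t]\centering\small
\begin{tabular}{lllll}\toprule
\bf Result&\bf Scores&\bf Proposal&\bf Step size&\bf Error\\\midrule
\citet{yau}&smooth&uniform&sufficiently small&$\cO\big(\frac{mn}{\gamma T}+\gamma m^2n^2\big)$\\[.3em]
Theorem~\ref{thm:main}&convex&uniform&unrelated to $m$&$\cO\big(\frac1{\gamma T}+\gamma+\frac mT+m^{-1/3}\big)$\\[.3em]
Theorem~\ref{thm:local}&convex&nearest neighbor&$\eta/m$, any fixed $\eta>0$&need not vanish\\[.3em]
Theorem~\ref{thm:nc}&smooth&uniform&at most $c\,e^{-2\beta}/m$&$\cO\big(\frac1{\gamma T}+\gamma+\frac{\log m}m\big)$\\[.3em]
Theorem~\ref{thm:nclb}&smooth&uniform&$\eta/m$, fixed $\eta\ge44e^{-2\beta}$&need not vanish\\\bottomrule
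\end{tabular}
\caption{Guarantees for batch size one and one Metropolis step per visit. The error is the time-averaged excess loss for convex scores and the time-averaged squared gradient norm otherwise. The last column treats $\beta$, $p$ and the regularity constants as fixed.}\label{tab}
\end{table}

\textbf{Challenges in Analyzing Persistent Chains.}
With batch size $B$ an epoch has $m/B$ iterations, so the joint chain of stored negatives cannot mix in fewer. Stochastic approximation theory charges an error of at least the step size times the mixing time. It is therefore informative only when
\[
\eta:=\gamma m/B
\]
is small. The bound of \citet{yau} contains a term of order $\gamma m^2n^2$. A step size chosen without regard to $m$ makes $\eta$ large, and then a stored negative may have been selected by a very different model from the one it now updates. This is a feedback loop with a long delay, and such loops can oscillate. Whether this one does cannot be decided from mixing and Lipschitz estimates: we exhibit a sampler that satisfies both and oscillates on a convex problem.

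\textbf{Contributions.} Our results are summarized in Table~\ref{tab}.
\begin{itemize}
\item We prove an $H$-theorem for the independence Metropolis sampler (Theorem~\ref{thm:H}). The probability flow of $R$ Metropolis steps is the gradient of a ranking loss with respect to the scores. We show that the excess risk of this loss decays exponentially along the flow, for every target and every $R$.
\item For convex scores we prove a finite-time bound for \alg\ that places no restriction on $\eta$ (Theorem~\ref{thm:main}). The only term that grows with $m$ is $m/(BT)$, the reciprocal of the number of epochs. Strong convexity is not needed.
\item The same law gives exponential convergence of Metropolis dynamics in all monotone games, for arbitrary relative speeds of the players (Corollary~\ref{cor:game}).
\item Neither the proposal nor convexity can be dispensed with. Nearest-neighbor proposals can fail at any given $\eta$ (Theorem~\ref{thm:local}). For nonconvex scores and $B=R=1$, the critical step size is $\Theta(e^{-2\beta}/m)$ (Theorems~\ref{thm:nc} and~\ref{thm:nclb}).
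\end{itemize}
Section~\ref{sec:method} recalls the algorithm, Section~\ref{sec:conv} gives the convergence results, and Section~\ref{sec:ex} gives the counterexamples. The appendices contain all proofs.

\textbf{Related Works.}
Persistent chains go back to \citet{younes} and \citet{tieleman}. The analyses of \citet{atchade}, \citet{karimi}, \citet{debortoli} and \citet{oliva} rely on the sampler being fast relative to the optimizer. \citet{borisenko} discuss the gap between provable and practical step sizes.

The spectrum and multi-step kernel of the independence sampler were computed by \citet{liu} and \citet{smith}, and Lemma~\ref{lem:race}(a) is a probabilistic form of their formulas. Contrastive divergence updates were identified with gradients of classification or ranking losses by \citet{yair} and \citet{olmin}. The use of a potential whose payoff gradient is the flow comes from evolutionary game theory \citep{hofbauer}, where the property we need is called $\delta$-passivity \citep{fox}. It is known there for logit dynamics, which sample the softmax exactly, and for certain rules that switch only to better strategies. To our knowledge it is new for the Metropolis rule.

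For Langevin dynamics the corresponding potential is the relative Fisher information, whose decay is obtained from a curvature condition \citep{bakry}. Langevin descent--ascent converges when the two time scales are separated \citep{lu}. \citet{wang} asked whether separation is needed, and \citet{mourrat} constructed oscillating solutions.

\section{The Method: \alg}\label{sec:method}
For $f\in\mathbb{R}^n$ let $\pi_f\propto\nu e^f$ and $\osc f=\max f-\min f$. Distributions are row vectors, and $\ip qf=\sum_zq(z)f(z)$.

\subsection{Negative Sampling as a Race}
One Metropolis step from $z$ draws $z'\sim\nu$ and accepts it with probability $\min\{1,e^{f(z')-f(z)}\}$. Fix $R\ge1$, let $P_f$ be the kernel of $R$ such steps, and put
\[
\alpha(f)=\E_\nu e^{f-\max f},\qquad\alpha_R(f)=1-(1-\alpha(f))^R .
\]
Let $z_1,\dots,z_R\sim\nu$ and $E_1,\dots,E_R\sim{\rm Exp}(1)$ be independent. Consider a race in which the \emph{holder} $z$ has value $f(z)$, \emph{challenger} $z_l$ has value $f(z_l)+E_l$, and the largest value wins. The holder's expected deficit is the ranking loss
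\begin{equation}\label{eq:ell}
\ell_f(z)=\E\Big(\max_{l\le R}\{f(z_l)+E_l\}-f(z)\Big)_+ .
\end{equation}

\begin{lemma}\label{lem:race} For all $f,f'\in\mathbb{R}^n$ and $z,z'\in[n]$:
\begin{enumerate}
\item[(a)] $P_f(z,\cdot)$ is the law of the winner of the race.
\item[(b)] $P_f$ is $\pi_f$-reversible and $P_f(z,z')\ge\alpha_R(f)\pi_f(z')$.
\item[(c)] $\|P_f(z,\cdot)-P_{f'}(z,\cdot)\|_{\rm TV}\le\osc(f-f')$.
\item[(d)] For every distribution $q$, the map $f\mapsto\ip q{\ell_f}$ is convex with gradient $qP_f-q$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:race} for the proof. Part (c) removes the factor $2^R$ from the Lipschitz estimate of \citet{yau}.

\subsection{The Persistent-Chain Update}
Write $f_i(\theta)=f_i(\theta,\cdot)$ and $P_{i,\theta}=P_{f_i(\theta)}$. Algorithm~\ref{alg} is \alg\ with uniformly initialized chains and with the gradient evaluated at the last Metropolis sample. The latter choice is the one analyzed by \citet{yau}.

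\begin{algorithm}[h]\caption{\alg\ \citep{yau}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\theta_0$ and draw $Z_1^0,\dots,Z_m^0\sim\nu$ independently.
\FOR{$t=0,\dots,T-1$}
\STATE Draw a uniformly random set $I_t\subseteq[m]$ of size $B$.
\STATE Draw $Z_i^{t+1}\sim P_{i,\theta_t}(Z_i^t,\cdot)$ independently for $i\in I_t$, and keep $Z_i^{t+1}=Z_i^t$ for $i\notin I_t$.
\STATE Set $\theta_{t+1}=\theta_t-\gamma H_t$, where $H_t=\frac1B\sum_{i\in I_t}\nabla f_i(\theta_t,Z_i^{t+1})$.
\ENDFOR
\end{algorithmic}\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
We first study the sampler with the scores held fixed, then compare the stored negatives with a smoothed version of them, and finally analyze the optimizer.

\subsection{Monotonicity of MCMC Negative Sampling}
Let $q$ have full support and let $g=\log(q/\nu)$. Since $qP_g=q$, Lemma~\ref{lem:race}(d) shows that $g$ minimizes $f\mapsto\ip q{\ell_f}$. Hence the excess risk
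\begin{equation}\label{eq:S}
S(q,f)=\ip q{\ell_f-\ell_g}\qquad\text{satisfies}\qquad S\ge0,\quad\nabla_fS(q,f)=qP_f-q .
\end{equation}
The central result of the paper is that the sampler decreases it.

\begin{theorem}[$H$-theorem]\label{thm:H}
For every $R\ge1$, $f\in\mathbb{R}^n$, $t\ge0$ and every $q$ with full support,
\[
S\big(q\,e^{t(P_f-I)},f\big)\le e^{-\alpha_R(f)t}\,S(q,f).
\]
\end{theorem}
See Appendix~\ref{app:H} for the proof. Relative entropy also decays at this rate. What distinguishes $S$ is the gradient identity in \eqref{eq:S}, which lets the effect of moving the scores be canceled by a potential for the optimizer. Moreover, $S$ controls relative entropy.

\begin{lemma}\label{lem:KL}
With $g=\log(q/\nu)$, it holds that $\KL(q\|\pi_f)\le e\,(1+\osc(g-f))\,S(q,f)/\alpha_R(f)$.
\end{lemma}
The proof is in Appendix~\ref{app:KL}. To study Algorithm~\ref{alg} we use the following condition.

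\begin{assumption}\label{as:reg}
The iterates lie almost surely in a compact convex set $\Theta$ of diameter $D$. On $\Theta$, for all $i$ and $z$, the gradient $\nabla f_i(\cdot,z)$ is $L$-Lipschitz and has norm at most $G$, and $\osc f_i(\theta)\le2\beta$.
\end{assumption}
The last inequality holds when the embeddings have norm at most one. Throughout we set
\[
M=\frac mB,\qquad\eta=\gamma M,\qquad\tau=\frac1{1-(1-e^{-2\beta})^R}\le1+\frac{e^{2\beta}}R,\qquad\Lambda=\log(2+Dm).
\]
Thus $\alpha_R(f_i(\theta))\ge1/\tau$ on $\Theta$.

Anchor $i$ stores a single point, whereas Theorem~\ref{thm:H} concerns distributions. We therefore attach to each anchor a distribution driven by the realized iterates:
\begin{equation}\label{eq:filter}
q_i^0=\nu,\qquad q_i^{t+1}=q_i^t\,e^{(P_{i,\theta_t}-I)/M},\qquad
\bar H_t=\frac1m\sum_i\ip{q_i^tP_{i,\theta_t}}{\nabla f_i(\theta_t,\cdot)} .
\end{equation}
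Let $\E_t$ denote expectation given everything before iteration $t$, and let $e_t=\E_tH_t-\bar H_t$. The distribution $q_i^t$ is not the conditional law of $Z_i^t$, because the iterates carry information about the negatives. Nevertheless it predicts the mean update at every step size.

\begin{lemma}\label{lem:fluct}
Under Assumption~\ref{as:reg}, with a constant depending only on $G$ and $L$,
\[
\bar e:=\max_{t<T}\,(\E\|e_t\|^2)^{1/2}=\cO\big(\tau^{3/2}\sqrt{p\Lambda/m}+\tau/M\big).
\]
\end{lemma}
The proof is in Appendix~\ref{app:fluct}.

\subsection{Convergence of the Iterates}
\begin{assumption}\label{as:cvx} Each $f_i(\cdot,z)$ is convex on $\Theta$.\end{assumption}
An example is a matrix $\theta$ trained on frozen unit-norm features $u,v$, with
\[
f_i(\theta,z)=\beta\,u(x_i)^\top\theta\,(v(z)-v(y_i))+2\beta\,(\|\theta\|_F-\tfrac12)_+^2 .
\]
If $\|\theta_0\|_F\le1$ and $\gamma\le1/(4\beta)$, both assumptions hold with $\Theta$ the unit Frobenius ball.

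\begin{center}\fbox{\begin{minipage}{.96\linewidth}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:reg} and~\ref{as:cvx}, for all $\gamma>0$, $B\le m$, $R\ge1$ and $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E\cL(\theta_t)-\min_\Theta\cL\le\frac{D^2}{2\gamma T}
+\cO\bigg(\tau^2\gamma+\frac{\tau^2m}{BT}+\Big(\frac{\tau^4B}m\Big)^{1/3}+\tau^3\sqrt{\frac{p\Lambda}m}\bigg),
\]
where $\cO$ hides a polynomial in $G,L,D,\beta$.
\end{theorem}\end{minipage}}\end{center}
See Appendix~\ref{app:main} for the proof. The bound does not depend on $n$ and contains no product of $\gamma$ and $m$. Its last two terms do not decrease with $T$. They can be reduced by giving each anchor several chains, which increases $m$ and leaves $\cL$ unchanged.

\begin{corollary}
Fix $G,L,D,\beta,p$ and $B$. After $K$ epochs, the averaged iterate has expected excess loss $\cO(1/K+m^{-1/3})$ for every step size $\gamma\in[m^{-1},m^{-1/3}]$ for which the assumptions hold.
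\end{corollary}
This follows from Theorem~\ref{thm:main} with $T=KM$ and Jensen's inequality. Without convexity we obtain the following.

\begin{theorem}\label{thm:nc}
Under Assumption~\ref{as:reg}, if $\gamma\le B/(18G^2m\tau)$, then with a constant depending only on $G$ and $L$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\cL(\theta_t)\|^2\le\frac{2(\cL(\theta_0)-\min_\Theta\cL+2\beta)}{\gamma T}
+\cO\Big(\gamma+\frac{\tau^3p\Lambda}m+\frac{\tau^2B^2}{m^2}\Big).
\]
\end{theorem}
The proof, in Appendix~\ref{app:nc}, combines Lemma~\ref{lem:fluct} with a standard two-time-scale argument \citep[cf.][]{lin}. Here $D$ enters only through $\Lambda$. If the bounds in Assumption~\ref{as:reg} hold on $\mathbb{R}^p$, one may therefore take $\Theta$ to be the ball of radius $\gamma GT$ around $\theta_0$.

\subsection{Convergence in Monotone Games}
Theorem~\ref{thm:H} also applies when the scores are produced by other Metropolis chains. Consider finitely many populations with finite strategy sets, states $q=(q_k)$ and $C^1$ payoff vectors $f_k(q)$. The game is \emph{monotone} if $\sum_k\ip{q_k-q_k'}{f_k(q)-f_k(q')}\le0$ for all $q,q'$. Every two-player zero-sum game is monotone. A \emph{logit equilibrium} is a state with $q_k^\star=\pi_{f_k(q^\star)}$ for all $k$, and one exists by Brouwer's theorem.

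\begin{corollary}\label{cor:game}
In a monotone game with $\osc f_k(q)\le2\beta$, let $\dot q_k=\omega_k\,q_k(P_{f_k(q)}-I)$ with uniform initial states and arbitrary speeds $\omega_k>0$. Then
\[
\sum_k\KL(q_k(t)\|q_k^\star)\le2e\beta(1+6\beta)\,\tau\,\frac{\sum_k\omega_k}{\omega_{\min}}\;e^{-\omega_{\min}t/\tau}.
\]
\end{corollary}
The proof is in Appendix~\ref{app:KL}. The bound is independent of the number of strategies.

\section{Counterexamples: Local Proposals and Nonconvex Scores}\label{sec:ex}
In this section $p=B=R=1$, all anchors have the same scores, and $\gamma=\eta/m$. We say that the algorithm \emph{fails at $\eta$} if
\begin{equation}\label{eq:fail}
\liminf_{K\to\infty}\;\lim_{m\to\infty}\;\frac1{Km}\sum_{t<Km}\E|\cL'(\theta_t)|^2>0 .
\end{equation}
In both examples $\cL$ is smooth and convex with an interior minimizer, so \eqref{eq:fail} also keeps the time-averaged excess loss away from zero.

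\begin{theorem}\label{thm:local}
Replace the uniform proposal in Algorithm~\ref{alg} by the nearest-neighbor proposal on a path. For every $\eta>0$ there is an instance satisfying Assumptions~\ref{as:reg} and~\ref{as:cvx} for all large $m$ on which the algorithm fails at $\eta$.
\end{theorem}
These kernels are reversible, Lipschitz in $\theta$ and uniformly ergodic on $\Theta$. Those properties alone therefore cannot imply Theorem~\ref{thm:main}. The oscillation comes from hysteresis in a double well, the kind of landscape also used by \citet{mourrat}.

\begin{theorem}\label{thm:nclb}
For every $n\ge16$ there is an instance satisfying Assumption~\ref{as:reg} for all large $m$, with $G=3$, $L=6$, $D=2$, $\tau=e^{2\beta}=e(n-2)/2$ and a strongly convex loss $\cL$, on which Algorithm~\ref{alg} fails at every $\eta\ge44/\tau$.
\end{theorem}
By Theorem~\ref{thm:nc}, no instance with these constants fails at $\eta\le1/(162\tau)$. The example also shows that convexity of the loss cannot replace convexity of the scores in Theorem~\ref{thm:main}. Both proofs are in Appendix~\ref{app:ex}.

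\section{Conclusion}
The independence sampler in \alg\ dissipates the excess risk of a ranking loss. For convex scores this makes training stable however far the model moves between two visits to a chain. Local proposals can lose this property, and nonconvex scores can force a step size inversely proportional to the dataset size. We have not optimized the powers of $\tau$ or the term $m^{-1/3}$, and we do not know whether the dependence on $p$ can be removed. The results concern the stability of persistent chains, and we do not claim that they need fewer score evaluations than exact sampling.

\appendix
\section{Proof of Lemma~\ref{lem:race}}\label{app:race}
Let $\Pi_s$ be the kernel that fixes $z$ if $f(z)>s$ and otherwise redraws it from $\pi_f(\cdot\mid f\le s)$. The level sets are nested, so $\Pi_s\Pi_{s'}=\Pi_{s\vee s'}$.

Put $Y_l=f(z_l)+E_l$. The joint density of $(z_l,Y_l)$ at $(z',s)$ is $\nu(z')e^{f(z')-s}1\{f(z')\le s\}$. Hence, given $Y_l=s$, the point $z_l$ has law $\pi_f(\cdot\mid f\le s)$. A Metropolis step can be realized by accepting $z_l$ exactly when $Y_l\ge f(z)$, so its kernel is $\E\Pi_{Y_l}$. Therefore $P_f=\E\Pi_{\max_lY_l}$. Conditioning on $Y_1,\dots,Y_R$ shows that the race has the same kernel, which proves (a).

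Each $\Pi_s$ is $\pi_f$-reversible, and $\Pi_s(z,\cdot)=\pi_f$ for $s\ge\max f$. Since $\Pr(\max_lY_l\ge\max f)=\alpha_R(f)$, part (b) follows.

For (c), condition on $z_1,\dots,z_R$ and let $\delta=\osc(f-f')$. Challenger $l$ wins when $E_l$ exceeds a threshold independent of $E_l$. Replacing $f$ by $f'$ moves this threshold by at most $\delta$, so it multiplies the winning probability by at least $e^{-\delta}$. The decreases in the challengers' probabilities thus sum to at most $\delta$, and by symmetry so do the increases. The total variation distance between the laws of the winning label is the larger of these two sums.

Finally, $\ell_f(z)+f(z)$ is the expectation of a maximum of affine functions of $f$, and the maximizing label is almost surely unique. It is therefore convex, and its gradient is the law of the winner. This gives (d).\hfill$\square$

\section{Proof of Theorem~\ref{thm:H}}\label{app:H}
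\paragraph{Races on a fixed set of labels.}
Let $C=\{0,\dots,R\}$ and let $(E_k)_{k\in C}$ be independent standard exponentials. For $u\in\mathbb{R}^C$ put
\[
Y_u^k=\max_{l\ne k}(u_l+E_l),\qquad\varphi_u^k(x)=\E(Y_u^k-x)_+ .
\]
Let $Q_u(k,l)$ be the probability that $l$ wins when $k$ is the holder and the other labels are challengers. For $l\ne k$,
\[
Q_u(k,l)=\int_{\max u}^\infty e^{u_l-s}\prod_{j\ne k,l}(1-e^{u_j-s})\,ds ,
\]
so $e^{u_k}Q_u(k,l)$ is symmetric in $k,l$. As in Appendix~\ref{app:race}, the map $u\mapsto\varphi_u^k(u_k)$ is convex with gradient $Q_u(k,\cdot)-\delta_k$.

For $f,g\in\mathbb{R}^C$ let $b_k=\varphi_g^k(g_k)-\varphi_f^k(f_k)$. By the symmetry just noted, the convex function $u\mapsto\sum_ke^{g_k}\varphi_u^k(u_k)$ has zero gradient at $u=g$. Hence
\begin{equation}\label{eq:fwd}
-\sum_ke^{g_k}b_k\ge0 .
\end{equation}
Exchanging $f$ and $g$ gives $\sum_ke^{f_k}b_k\ge0$. The key step strengthens this second inequality.

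\begin{lemma}\label{lem:key}
For $y\in\mathbb{R}$ let $\kappa=e^{(\max f-y)_+}$, $d_k=(y-f_k)_+$ and $U_k=\int_0^{d_k}\Pr(Y_g^k\le g_k+x)\,dx$. Then
\begin{equation}\label{eq:key}
\sum_ke^{f_k}b_k\ge(\kappa-1)\sum_ke^{f_k}U_k .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\kappa>1$. Let $\star$ be a label maximizing $f$, so that $f_\star=y+\log\kappa$. Put $r=g-f$ and replace $g$ by $g^t=f+\min(r,t)$, for $\min r\le t\le\max r$. Both sides of \eqref{eq:key} are Lipschitz in $t$.

At $t=\min r$ we have $g^t=f+t$, so $b_k=0$. Also $U_k=0$: if $d_k>0$ then $k\ne\star$, and $Y_{g^t}^k\ge f_\star+t>g_k^t+d_k$. It remains to compare derivatives for almost every $t$.

Let $A=\{k:r_k>t\}$ and $Q=Q_{g^t}$. The derivative of the left side is
\begin{equation}\label{eq:dl}
\sum_{l\notin A,\,k\in A}\big(e^{f_l}Q(l,k)-e^{f_k}Q(k,l)\big)=\sum_{l\notin A,\,k\in A}e^{f_l}Q(l,k)\,(1-e^{r_l-t}),
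\end{equation}
where we used $e^{f_l+r_l}Q(l,k)=e^{f_k+t}Q(k,l)$. Every summand is nonnegative.

On the right side, $U_k=\E\min\{d_k,(g_k^t+d_k-Y_{g^t}^k)_+\}$, and $Y_{g^t}^k$ is nondecreasing in $t$. Thus $dU_k/dt\le0$ unless $k\in A$ and $d_k>0$. In that case $g_k^t+d_k=y+t$, and
\[
dU_k/dt\le a_k:=\Pr(Y_{g^t}^k\le y+t).
\]
Fix such a $k$ with $a_k>0$. Since $k\ne\star$, we have $g_\star^t\le y+t$, that is, $\min(r_\star,t)\le t-\log\kappa$. Hence $\star\notin A$ and $e^{r_\star-t}\le1/\kappa$.

Challenger $k$ wins against the holder $\star$ whenever $Y_{g^t}^k\le y+t$ and $E_k>d_k$. These events are independent, so $Q(\star,k)\ge a_ke^{f_k-y}$. The summand $(\star,k)$ of \eqref{eq:dl} is therefore at least
\[
e^{f_\star}a_ke^{f_k-y}(1-1/\kappa)=(\kappa-1)e^{f_k}a_k .
\]
Summing over $k$ completes the comparison.
\end{proof}

\paragraph{The dissipation.}
Return to $f\in\mathbb{R}^n$ and $g=\log(q/\nu)$, and put $w=e^f$ and $h=e^{g-f}$. The gradient of $u\mapsto\ip q{\ell_u}$ vanishes at $g$. Therefore, along $\dot q=qP_f-q$,
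\[
-\frac d{dt}S(q,f)={\cal D}:=\ip{qP_f-q}{\ell_g-\ell_f}.
\]
The flow preserves full support, so it suffices to show ${\cal D}\ge\alpha_R(f)S(q,f)$.

Let $F(s)=\Pr(f(z_1)+E_1\le s)$ and $\Gamma(x)=\int_x^\infty e^{-s}RF(s)^{R-1}ds$. Integrating over the winning value in Lemma~\ref{lem:race}(a) gives, for any function $\chi$,
\begin{equation}\label{eq:kernel}
(P_f\chi-\chi)(z)=\E_{z'\sim\nu}\big[w(z')\,\Gamma(f(z)\vee f(z'))\,(\chi(z')-\chi(z))\big].
\end{equation}
The function $\Gamma$ is nonincreasing, while $e^x\Gamma(x)=\int_0^\infty e^{-s}RF(x+s)^{R-1}ds$ is nondecreasing. Since $F(s)=1-e^{-s}\E_\nu w$ for $s\ge\max f$,
\begin{equation}\label{eq:top}
(\E_\nu w)\,\Gamma(\max f)=1-F(\max f)^R=\alpha_R(f).
\end{equation}

Draw $z_0,\dots,z_R,z'$ independently from $\nu$. Write $f_k=f(z_k)$ and $f'=f(z')$, and similarly for $g,w,h$. Define $b_k$ as above from the vectors $(f_k),(g_k)\in\mathbb{R}^C$, so that $\E[b_0\mid z_0]=(\ell_g-\ell_f)(z_0)$. Apply \eqref{eq:kernel} with $\chi=\ell_g-\ell_f$, and exchange $z_0$ and $z'$ in the term containing $\chi(z')$. This gives
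\[
{\cal D}=\E\big[w_0w'\,\Gamma(f_0\vee f')\,(h'-h_0)\,b_0\big].
\]
Let $\sigma=\max(f',f_0,\dots,f_R)$ and $W=w_0w'\big(\Gamma(f_0\vee f')-\Gamma(\sigma)\big)\ge0$. Split
\[
{\cal D}={\cal D}_1+{\cal D}_2,\qquad{\cal D}_1=\E[w_0w'\Gamma(\sigma)(h'-h_0)b_0],\qquad{\cal D}_2=\E[W(h'-h_0)b_0].
\]

\paragraph{The first part.}
Since $\sigma$ is symmetric in $z_0,\dots,z_R$,
\[
{\cal D}_1=\frac1{R+1}\E\Big[w'\Gamma(\sigma)\Big(h'\sum_kw_kb_k-\sum_ke^{g_k}b_k\Big)\Big].
\]
The quantity $-\sum_ke^{g_k}b_k$ is nonnegative by \eqref{eq:fwd}, is independent of $z'$, and has mean $(R+1)S(q,f)$. Using $\Gamma(\sigma)\ge\Gamma(\max f)$ and \eqref{eq:top},
\begin{equation}\label{eq:D1}
{\cal D}_1\ge\alpha_R(f)S(q,f)+\frac1{R+1}\E\Big[w'h'\Gamma(\sigma)\sum_kw_kb_k\Big].
\end{equation}

\paragraph{The second part.}
Exchanging $z_0$ and $z'$ preserves $W$ and turns $b_0$ into $b'=\varphi_g^0(g')-\varphi_f^0(f')$. Hence
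\[
{\cal D}_2=\E[W(h'-h_0)_+(b_0-b')].
\]
Take $y=f'$ in the notation of Lemma~\ref{lem:key}, so that $\kappa=e^{\sigma-f'}$. Suppose that $W>0$ and $h'>h_0$, and let $d=f'-f_0$.

Since $W>0$, both $f_0$ and $f'$ lie below $\max_{l\ge1}f_l$, where $\varphi_f^0$ has slope $-1$. Thus $\varphi_f^0(f_0)-\varphi_f^0(f')=d$. Since $h'>h_0$, we have $g'\ge g_0+d$. As $\varphi_g^0$ is nonincreasing,
\[
b_0-b'\ge\varphi_g^0(g_0)-\varphi_g^0(g_0+d)-d=-\int_0^d\Pr(Y_g^0\le g_0+x)\,dx\ge-U_0 .
\]
Here the probability is over the exponentials only. If $d<0$, the last step holds because the middle expression is nonnegative.

Moreover $\Gamma(f_0\vee f')\le\Gamma(f')\le\kappa\Gamma(\sigma)$, so $W\le(\kappa-1)w_0w'\Gamma(\sigma)$. Using $(h'-h_0)_+\le h'$ and symmetrizing over $C$,
\begin{equation}\label{eq:D2}
{\cal D}_2\ge-\frac1{R+1}\E\Big[w'h'\Gamma(\sigma)(\kappa-1)\sum_kw_kU_k\Big].
\end{equation}
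Adding \eqref{eq:D1} and \eqref{eq:D2} and applying Lemma~\ref{lem:key} gives ${\cal D}\ge\alpha_R(f)S(q,f)$.\hfill$\square$

\section{Proofs of Lemma~\ref{lem:KL} and Corollary~\ref{cor:game}}\label{app:KL}
\paragraph{Lemma~\ref{lem:KL}.}
Let $r=g-f$, $f_t=g-tr$ and $\pi_t=\pi_{f_t}$ for $t\in[0,1]$. The function $k(t)=\KL(q\|\pi_t)=t\ip qr+\log\ip q{e^{-tr}}$ is convex, with $k(0)=0$ and $k'(t)=\ip{q-\pi_t}r\ge0$. The ratio $h_t=q/\pi_t\propto e^{tr}$ is a nondecreasing function of $r$. By Lemma~\ref{lem:race}(b,d),
\[
\frac d{dt}\ip q{\ell_{f_t}}=\frac12\sum_{z,z'}\pi_t(z)P_{f_t}(z,z')\,(h_t(z)-h_t(z'))(r(z)-r(z'))\ge\alpha_R(f_t)\,k'(t).
\]
Let $\delta=1/(1+\osc r)$. For $t\ge1-\delta$ we have $\osc(f_t-f)\le1$, so $\alpha(f_t)\ge\alpha(f)/e$. Concavity of $a\mapsto1-(1-a)^R$ then gives $\alpha_R(f_t)\ge\alpha_R(f)/e$. Integrating,
\[
S(q,f)\ge\frac{\alpha_R(f)}e\,\big(k(1)-k(1-\delta)\big)\ge\frac{\alpha_R(f)}e\,\delta\,k(1).\tag*{$\square$}
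\]

\paragraph{Bounded densities.}
If $\osc f\le2\beta$, all acceptance probabilities lie in $[e^{-2\beta},1]$. One Metropolis step therefore maps a density $\rho=q/\nu$ to a density between $e^{-2\beta}$ and $1+(1-e^{-2\beta})\rho$. The convex set $\{q:e^{-2\beta}\le q/\nu\le e^{2\beta}\}$ contains $\nu$ and is invariant under all such steps. It thus contains every $q_i^t$ in \eqref{eq:filter} and every $q_k(t)$ in Corollary~\ref{cor:game}. On this set $\osc(g-f)\le6\beta$, so
\begin{equation}\label{eq:KLS}
\KL(q\|\pi_f)\le e(1+6\beta)\,\tau\,S(q,f).
\end{equation}
We also record that $S(\nu,f)\le2\beta$, because $|\ell_f-\ell_0|\le\osc f$.

\paragraph{Corollary~\ref{cor:game}.}
Let $V=\sum_k\omega_kS(q_k,f_k(q))$. By Theorem~\ref{thm:H} and \eqref{eq:S},
\[
\dot V\le-\frac{\omega_{\min}}\tau V+\sum_k\ip{\dot q_k}{\tfrac d{dt}f_k(q)} .
\]
The last sum is nonpositive by monotonicity, so $V(t)\le2\beta e^{-\omega_{\min}t/\tau}\sum_k\omega_k$. Since $q_k^\star=\pi_{f_k(q^\star)}$,
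\[
\KL(q_k\|\pi_{f_k(q)})=\KL(q_k\|q_k^\star)+\KL(q_k^\star\|\pi_{f_k(q)})-\ip{q_k-q_k^\star}{f_k(q)-f_k(q^\star)}.
\]
Summing over $k$ and using monotonicity again gives $\sum_k\KL(q_k\|q_k^\star)\le\sum_k\KL(q_k\|\pi_{f_k(q)})$. Now apply \eqref{eq:KLS}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:fluct}}\label{app:fluct}
Let $\varrho=1-1/\tau$. By Lemma~\ref{lem:race}(b), each $P_{i,\theta}$ contracts by a factor $\varrho$ both the $\ell_1$ norm of a signed measure of mass zero and the diameter of the range of a vector-valued function.

Let $A_{i,t}=I+(P_{i,\theta_t}-I)/M$, and define $\tilde q_i^0=\nu$ and $\tilde q_i^{t+1}=\tilde q_i^tA_{i,t}$. Taylor's formula for the semigroup gives
\begin{equation}\label{eq:taylor}
\|q_i^{t+1}-q_i^t\|_1\le2/M,\qquad\|q_i^{t+1}-q_i^tA_{i,t}\|_1\le2/M^2 .
\end{equation}
As $A_{i,t}$ contracts by $1-1/(M\tau)$, we get $\|q_i^t-\tilde q_i^t\|_1\le2\tau/M$. Up to an error $2G\tau/M$, it therefore suffices to bound
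\[
\tilde e_t=\frac1m\sum_i\ip{\delta_{Z_i^t}-\tilde q_i^t}{P_{i,\theta_t}\nabla f_i(\theta_t,\cdot)} .
\]

\paragraph{Expansion.}
Put $\xi_i^0=\delta_{Z_i^0}-\nu$ and $\xi_i^{s+1}=\delta_{Z_i^{s+1}}-\delta_{Z_i^s}A_{i,s}$. These are martingale differences of mass zero, and
\[
\delta_{Z_i^t}-\tilde q_i^t=\sum_{s=0}^t\xi_i^sA_{i,s}\cdots A_{i,t-1}.
\]
Independently of the algorithm, mark each integer below $t$ with probability $1/M$. Let $r_1>r_2>\cdots$ be the marks and let $r_0=t$. The gaps $n_k=r_k-r_{k+1}$ satisfy $\E n_k=M$ and $\E n_k^2\le2M^2$.

The product $A_{i,s}\cdots A_{i,t-1}$ is the average, over the marks, of the ordered product of the kernels at marked times in $[s,t-1]$. For $\vartheta\in\Theta^{k+1}$ define
\[
\chi_{i,\vartheta}=P_{i,\vartheta_k}\cdots P_{i,\vartheta_0}\nabla f_i(\vartheta_0,\cdot),\qquad
X_k(\vartheta)=\sum_{s\ge0:\;r_{k+1}<s\le r_k}\;\sum_i\ip{\xi_i^s}{\chi_{i,\vartheta}} .
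\]
Then $m\tilde e_t$ is the average over the marks of $\sum_{k:r_k\ge0}X_k(\theta_{r_0},\dots,\theta_{r_k})$. By the Jensen and Minkowski inequalities,
\begin{equation}\label{eq:mink}
(\E\|\tilde e_t\|^2)^{1/2}\le\frac1m\sum_{k\ge0}\Big(\E\sup_\vartheta\|X_k(\vartheta)\|^2\Big)^{1/2}.
\end{equation}

\paragraph{Fixed parameters.}
Fix the marks, $\vartheta$ and a unit vector $v$. The range of $\chi_{i,\vartheta}$ has diameter at most $c_k=2G\varrho^k$. A centered sum of $B$ variables in $[-c,c]$ is subgaussian with variance proxy $Bc^2$, whether they are independent or sampled without replacement \citep{hoeffding}.

Apply this first to the moves given the batch, and then to the choice of the batch. For $s\ge1$, the $s$-th term of $\ip v{X_k(\vartheta)}$ is conditionally subgaussian with proxy $2Bc_k^2$. The term $s=0$ has proxy $mc_k^2$. Hence $\ip v{X_k(\vartheta)}$ has proxy $(2Bn_k+m)c_k^2$, whose mean over the marks is $3mc_k^2$.

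\paragraph{Uniformity.}
Take a $(1/m)$-net of $\Theta$ with at most $(1+2Dm)^p$ points and a $\frac12$-net of the unit sphere with at most $5^p$ points. By the subgaussian maximal inequality, the maximum of $\|X_k\|^2$ over tuples of net points has mean $\cO(mc_k^2(k+1)p\Lambda)$.

Now round $\vartheta$ to a tuple $\vartheta'$ of net points, changing one factor of $\chi_{i,\vartheta}$ at a time. By Lemma~\ref{lem:race}(c), each kernel changes by at most $2G/m$ in total variation. The range of $\chi_{i,\vartheta}-\chi_{i,\vartheta'}$ thus has diameter at most $(8(k+1)G^2+2L)\varrho^k/m$, and $X_k$ changes by at most $2Bn_k+m$ times this amount.

Since $\sum_k(k+1)\varrho^k=\tau^2$ and $\sum_k\sqrt{k+1}\,\varrho^k\le\tau^{3/2}$, the right side of \eqref{eq:mink} is $\cO(\tau^{3/2}\sqrt{p\Lambda/m}+\tau^2/m)$. If $\tau\le m$, the first term absorbs the second. If $\tau>m$, the lemma follows from $\|e_t\|\le2G$.\hfill$\square$

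\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For $q=(q_i)_{i\le m}$ define
\begin{align*}
\Phi(\theta,q)&=\tfrac1m\textstyle\sum_i\ip{q_i}{f_i(\theta)},&\cS(\theta,q)&=\tfrac1m\textstyle\sum_iS(q_i,f_i(\theta)),\\
\cE(q)&=\tfrac1m\textstyle\sum_i\KL(q_i\|\nu),&\cK(\theta,q)&=\tfrac1m\textstyle\sum_i\KL(q_i\|\pi_{f_i(\theta)}).
\end{align*}
The function $\Phi$ is linear in $q$, and
\begin{equation}\label{eq:gibbs}
\cL(\theta)=\Phi(\theta,q)-\cE(q)+\cK(\theta,q).
\end{equation}
Within one iteration, write $(\theta,q)$ for $(\theta_t,q^t)$ and $(\theta',q')$ for $(\theta_{t+1},q^{t+1})$, and let $q_i^+=q_iP_{i,\theta}$. Then $\bar H_t=\nabla_\theta\Phi(\theta,q^+)$, with $q^+$ held fixed in the gradient. Both $q'$ and $q^+$ are determined before iteration $t$. Put $\cS_t=\cS(\theta,q)$ and $\cK_t=\cK(\theta,q)$.

By Lemma~\ref{lem:race}(b), convexity and data processing, $P_{i,\theta}$ contracts relative entropy to $\pi_{f_i(\theta)}$ by $1-1/\tau$. The exponential in \eqref{eq:filter} is a Poisson mixture of its powers. Together with Theorem~\ref{thm:H} and $e^{-x}\le1-x/2$ on $[0,1]$, this gives
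\begin{equation}\label{eq:contract}
\cK(\theta,q^+)\le\cK_t,\qquad\cK(\theta,q')\le\Big(1-\frac1{2M\tau}\Big)\cK_t,\qquad\cS(\theta,q')\le\Big(1-\frac1{2M\tau}\Big)\cS_t .
\end{equation}
For any $u\in\Theta$, \eqref{eq:taylor} and convexity of $\Phi(\cdot,q^+)$ give
\begin{equation}\label{eq:work}
\Phi(\theta,q'-q)-\Phi(u,q'-q)\le\frac{\ip{\bar H_t}{\theta-u}-[\Phi(\theta,q)-\Phi(u,q)]}M+\frac{2G\|\theta-u\|}{M^2}.
\end{equation}
We shall twice use the following fact. Suppose that $J$ is $(1/\eta)$-strongly convex on $\Theta$ with minimizer $u$, and that $c$ is $(3G/M)$-Lipschitz. Since $J(u')\ge J(u)+\|u'-u\|^2/(2\eta)$ for $u'\in\Theta$,
\begin{equation}\label{eq:pert}
\min_\Theta(J+c)\ge J(u)+c(u)-\frac{9\gamma G^2}{2M}.
\end{equation}

\paragraph{Reduction to the sampling error.}
Let $\theta^\star$ minimize $\cL$ on $\Theta$. By convexity, \eqref{eq:gibbs} and \eqref{eq:contract},
\[
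\ip{\bar H_t}{\theta-\theta^\star}\ge\Phi(\theta,q^+)-\Phi(\theta^\star,q^+)\ge\cL(\theta)-\cL(\theta^\star)-\cK_t .
\]
Expanding $\|\theta'-\theta^\star\|^2$ and summing over $t$ yields
\begin{equation}\label{eq:regret}
\frac1T\sum_{t<T}\E\cL(\theta_t)-\cL(\theta^\star)\le\frac{D^2}{2\gamma T}+\frac{\gamma G^2}2+D\bar e+\bar\cK,\qquad\bar\cK:=\frac1T\sum_{t<T}\E\cK_t .
\end{equation}
We bound $\bar\cK$ in two ways. Both use Moreau-type envelopes as potentials, in the spirit of \citet{davis}.

\paragraph{First bound: the $H$-theorem.}
Let $\Psi=\Phi+\cS$ and
\[
N(\theta,q)=\min_{u\in\Theta}\Big\{\Phi(u,q)+\frac{\|\theta-u\|^2}{2\eta}\Big\},\qquad V=\Psi-N .
\]
Then $V\ge0$ and $V(\theta_0,q^0)\le2\beta+GD$. By \eqref{eq:S},
\[
\nabla_\theta\Psi(\theta,q)=\frac1m\sum_i\ip{q_iP_{i,\theta}}{\nabla f_i(\theta,\cdot)}=\bar H_t .
\]
This gradient is $(L+4G^2)$-Lipschitz in $\theta$ by Lemma~\ref{lem:race}(c), and it changes by at most $2G/M$ when $q$ is replaced by $q'$. Changing first $q$ and then $\theta$, and using \eqref{eq:contract},
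\begin{equation}\label{eq:Psi}
\Psi(\theta',q')\le\Psi(\theta,q)-\frac{\cS_t}{2M\tau}+\Phi(\theta,q'-q)+\ip{\bar H_t}{\theta'-\theta}+\cO\Big(\frac\gamma M+\gamma^2\Big).
\]
Let $u$ attain $N(\theta,q)$ and let $v=(\theta-u)/\eta$. Comparing $u$ with $\theta$ and using strong convexity gives
\begin{equation}\label{eq:prox}
\Phi(\theta,q)-\Phi(u,q)\ge\eta\|v\|^2,
\end{equation}
and hence $\|v\|\le G$. Passing from $(\theta,q)$ to $(\theta',q')$ changes the objective defining $N$ by a function with Lipschitz constant $2G/M+\gamma G/\eta=3G/M$. By \eqref{eq:pert},
\[
N(\theta',q')\ge N(\theta,q)+\Phi(u,q'-q)+\ip v{\theta'-\theta}-\cO(\gamma/M).
\]
Subtract this from \eqref{eq:Psi}. Then use \eqref{eq:work}, \eqref{eq:prox} and $\E_t(\theta'-\theta)=-\gamma(\bar H_t+e_t)$:
\begin{align*}
\E_tV(\theta',q')-V(\theta,q)+\frac{\cS_t}{2M\tau}
&\le\gamma\ip{\bar H_t-v}v-\gamma\ip{\bar H_t-v}{\bar H_t+e_t}+\cO(\gamma/M+\gamma^2)\\
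&=-\gamma\|\bar H_t-v\|^2-\gamma\ip{\bar H_t-v}{e_t}+\cO(\gamma/M+\gamma^2)\\
&\le\tfrac\gamma4\|e_t\|^2+\cO(\gamma/M+\gamma^2).
\end{align*}
Summing over $t$ and applying \eqref{eq:KLS},
\begin{equation}\label{eq:A}
\bar\cK=\cO\Big(\tau^2\Big[\frac MT+\gamma+\eta\bar e^2+\frac{\eta^2}M\Big]\Big).
\end{equation}

\paragraph{Second bound: very large $\eta$.}
Let
\[
U(\theta,q)=\max_{u\in\Theta}\Big\{-\Phi(u,q)+\frac{\|\theta-u\|^2}{2\eta}-\frac{\|u-\theta_0\|^2}\eta\Big\},
\]
and now let $u$ be the maximizer. The objective is $(1/\eta)$-strongly concave, so \eqref{eq:pert} applied to its negative gives
\[
\E_tU(\theta',q')\le U(\theta,q)-\Phi(u,q'-q)-\frac{\ip{\theta-u}{\bar H_t+e_t}}M+\cO(\gamma/M).
\]
By \eqref{eq:gibbs} and \eqref{eq:contract}, $\cE(q')\le\cE(q)+\Phi(\theta,q'-q)-\cK_t/(2M\tau)$. Comparing $u$ with $\theta$ in the definition of $U$ gives $\Phi(\theta,q)-\Phi(u,q)\ge-3D^2/(2\eta)$. Combining these with \eqref{eq:work}, the conditional mean increment of $\cE+U$ is at most
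\[
-\frac{\cK_t}{2M\tau}+\frac1M\,\cO\Big(\|e_t\|+\frac1\eta+\gamma+\frac1M\Big).
\]
Initially $\cE+U\le-\Phi(\theta_0,q^0)+GD$. At all times, choosing $u=\theta_0$ gives $\cE+U\ge-\Phi(\theta_0,q^0)-2\beta$. Hence
\begin{equation}\label{eq:B}
\bar\cK=\cO\Big(\tau\Big[\frac MT+\gamma+\bar e+\frac1M+\frac1\eta\Big]\Big).
\end{equation}

\paragraph{Combining the bounds.}
A minimum is at most any weighted geometric mean, so
\[
\min\Big\{\tau^2\eta\bar e^2+\frac{\tau^2\eta^2}M,\ \frac\tau\eta\Big\}\le\tau^{3/2}\bar e+\Big(\frac{\tau^4}M\Big)^{1/3}.
\]
Insert the smaller of \eqref{eq:A} and \eqref{eq:B} into \eqref{eq:regret} and apply Lemma~\ref{lem:fluct}. This gives the theorem with an extra term $\cO(\tau^{5/2}/M)$. That term is at most of order $(\tau^4/M)^{1/3}$ when $\tau^4\le M$. Otherwise the theorem follows from $\cL-\min_\Theta\cL\le GD$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:nc}}\label{app:nc}
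We keep the notation of Appendix~\ref{app:main}. Neither \eqref{eq:gibbs} nor \eqref{eq:contract} used convexity. The potential $J=\cL+\cK=2\cL-\Phi+\cE$ is $\cO(L+G^2)$-smooth in $\theta$. Put
\[
x=\nabla\cL(\theta),\qquad a=x-\nabla_\theta\Phi(\theta,q'),\qquad b=\bar H_t-x+e_t .
\]
Pinsker's inequality and \eqref{eq:contract} give $\|a\|^2\le2G^2\cK_t$ and $\|b\|^2\le4G^2\cK_t+2\|e_t\|^2$. Also $-\ip{x+a}{x+b}\le-\frac12\|x\|^2+\frac32(\|a\|^2+\|b\|^2)$. Changing first $q$ and then $\theta$,
\begin{align*}
\E_tJ(\theta',q')-J(\theta,q)&\le-\frac{\cK_t}{2M\tau}-\gamma\ip{x+a}{x+b}+\cO(\gamma^2)\\
&\le-\frac\gamma2\|x\|^2+\Big(9\gamma G^2-\frac1{2M\tau}\Big)\cK_t+3\gamma\|e_t\|^2+\cO(\gamma^2).
\end{align*}
The coefficient of $\cK_t$ is nonpositive by the step-size condition. Sum over $t$, use $\cK_0\le2\beta$, and apply Lemma~\ref{lem:fluct}.\hfill$\square$

\section{Proofs of Theorems~\ref{thm:local} and~\ref{thm:nclb}}\label{app:ex}
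With identical anchors, the parameter and the empirical law of the negatives form a Markov chain with increments $\cO(1/m)$ and a Lipschitz mean drift. Measure time in epochs. By the Doob and Gronwall inequalities, as $m\to\infty$ this chain converges in probability, uniformly on bounded intervals, to the solution of
\begin{equation}\label{eq:ode}
\dot q=q(P_\theta-I),\qquad\dot\theta=-\eta\ip{qP_\theta}{\partial_\theta f(\theta,\cdot)},\qquad q(0)=\nu .
\end{equation}
It suffices to show that $K^{-1}\int_0^K|\cL'(\theta(t))|^2dt$ stays away from zero.

In both examples $\Theta$ is an interval and $\partial_\theta f$ points outward at its endpoints. For $\gamma\le1/L$ every gradient step is a nondecreasing map, and therefore sends $\Theta$ into itself.

\paragraph{Theorem~\ref{thm:local}.}
Rescaling $\theta$ by $\sqrt\eta$ reduces the claim to $\eta=1$. Let $N$ be a large integer and $b=2N^2$. The negatives are $z\in\{-N,\dots,N\}$. The proposal is $z\pm1$ with equal probabilities, and proposals outside this range are rejected. Set
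\[
f(\theta,z)=\theta z+b|z|+N(|\theta|-11N^2)_+^2,\qquad\Theta=[-11N^2-1,\,11N^2+1],\qquad\theta_0=6N^2 .
\]
The scores are convex, and $\cL$ is even and strictly convex.

Let $X(t)$ be a particle with law $q(t)$, which attempts Metropolis steps at rate one using the deterministic parameter $\theta(t)$. Let $\mu=\E X$, so that $|\dot\mu|\le\frac12$. While $|\theta|\le11N^2$ we have $\dot\theta=-(\mu+\dot\mu)$ and $|\dot\theta|\le N$.

Call a time $s$ a \emph{right launch} if $|\theta(s)|\le6N^2$ and $\theta\ge b+N$ on $[s+3,s+3N]$. Define a left launch by reflection. Time $0$ is a right launch. We show that every right launch $s$ is followed by a left launch $s'\in[s+5N,s+25N]$.

Let $s'$ be the first time after $s+3N$ at which $\theta=-b+N$, capped at $s+25N$. The speed bound gives $s'\ge s+5N$, and $|\theta|\le11N^2$ on $[s,s+5N]$. During $[s+3,s+3N]$, every admissible right move is accepted, and every left move is accepted with probability at most $e^{-N}$. During $[s+3N,s']$ the same holds from all states $z\ge1$.

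With probability $1-o(1)$ as $N\to\infty$, uniformly in $s$, the following three events occur:
\begin{itemize}
\item none of the left moves just described is accepted;
\item at least $N+1$ right moves are proposed in $[s+3,s+3N]$;
\item at least $2N$ right moves are proposed in $[s+3,s+5N]$.
\end{itemize}
Indeed, the two counts are Poisson with means $(3N-3)/2$ and $(5N-3)/2$. On these events $X=N$ throughout $[s+5N,s']$. For large $N$ we therefore have $\mu\ge0.9N$ and $\dot\theta\le-0.8N$ on that interval. The remaining distance to $-b+N$ is at most $13N^2$, so $s'<s+22N$ and the cap is not reached.

Finally, $\mu(s')\ge0.9N$ and $|\dot\mu|\le\frac12$ give, for $3\le t\le3N$,
\[
\theta(s'+t)\le-b+N-0.9Nt+t^2/4+t/2\le-b-N .
\]
The last inequality holds at both endpoints for large $N$, and hence in between by convexity. Thus $s'$ is a left launch.

By reflection and induction, $|\theta(t)|\ge b$ on a set of times of lower density at least $(3N-3)/(25N)$. At those times $|\cL'(\theta(t))|\ge\cL'(b)>0$.\hfill$\square$

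\paragraph{Theorem~\ref{thm:nclb}.}
Let $\Theta=[-1,1]$, $\theta_0=1$, $c=\log((n-2)/2)$ and $\varpi(\theta)=\theta^4/2-\theta^2/8$. Two negatives, labeled $\pm$, have scores $c\pm\theta+\varpi(\theta)$. The other $n-2$ have score $\varpi(\theta)$. Assumption~\ref{as:reg} holds with $G=3$, $L=6$ and $2\beta=c+1$. Up to a constant $\cL=\log(1+\cosh\theta)+\varpi$, so $\cL'(0)=0$ and $\cL''\ge1/8$ on $\Theta$.

Put $x=q(+)-q(-)$ and $y=q(+)+q(-)$. Each low state moves to each of $\pm$ at rate $1/n$, and these flows cancel in $\dot x$. State $\pm$ moves to the low states at total rate $2e^{\mp\theta}/n$, and to state $\mp$ at rate $e^{-|\theta|\mp\theta}/n$. Hence \eqref{eq:ode} gives
\[
\dot x=-\frac2n(1+e^{-|\theta|})(x\cosh\theta-y\sinh\theta),\qquad\dot\theta=-\eta\,(2\theta^3-\theta/4+x+\dot x).
\]
Thus $\zeta=(\theta,x)^\top$ satisfies $\dot\zeta=A(\theta,y)\zeta$ for a bounded continuous matrix $A$. At equilibrium $\zeta=0$ and $y=\frac12$. With $a=4/n\le\frac14$,
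\[
A(0,\tfrac12)=\begin{pmatrix}\eta(\frac14-\frac a2)&-\eta(1-a)\\ \frac a2&-a\end{pmatrix}.
\]
Its determinant is $\eta a/4>0$. Its trace is at least $\eta/8-a$, which is positive because $\eta\ge44/\tau>32/n$. Both eigenvalues therefore have positive real part.

By Lyapunov's theorem there are a positive definite quadratic form $W$ and constants $c_1,c_2>0$ with the following property. The derivative $\frac d{dt}\log W(\zeta)$ is at least $c_1$ when $(\theta,y)$ lies in a neighborhood of $(0,\frac12)$, and at least $-c_2$ everywhere. Since $W(\zeta)$ is bounded and $\zeta(0)\ne0$, the set of times spent outside this neighborhood has lower density at least $c_1/(c_1+c_2)$. So the time average of $|\theta|+|y-\frac12|$ stays away from zero.

By Lemma~\ref{lem:race}(b,c), there is a constant $C$ such that
\[
|y(t)-\tfrac12|\le\|q(t)-\pi_{f(0,\cdot)}\|_1\le2e^{-t/\tau}+C\int_0^te^{-(t-s)/\tau}|\theta(s)|\,ds .
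\]
Hence the time average of $|\theta|$ alone stays away from zero. The claim follows from $|\cL'(\theta)|\ge|\theta|/8$ and Jensen's inequality.\hfill$\square$

\end{document}
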